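\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{property}{Property}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\toL}{\stackrel{\mathcal L}{\longrightarrow}}
\newcommand{\toP}{\stackrel{\mathcal P}{\longrightarrow}}
\newcommand{\dM}{\widetilde d_N^{(MIR)}}

\title{\bf A short proof of the central limit theorem for the data-driven
multidimensional increment ratio estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

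\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short, self-contained proof of the central limit theorems (CLT) of
Bardet and Dola (2016) for the Multidimensional Increment Ratio (MIR) estimator of the memory
parameter $d$ of a Gaussian process. One argument covers all $d\in(-0.5,1.25)$. The CLT at
deterministic scales is obtained in full, with no condition on the derivative of the spectral
density and without assuming that the limit covariance is invertible. The CLT at the data-driven
scale is false as printed: there is a unit root process in the stated class for which the
estimator tends to $0$. We prove it under two non-degeneracy conditions, show that neither can be
dropped, and find the exact power of the logarithm in the convergence rate.
\end{abstract}

\section{Introduction}
A process $X=(X_t)_{t\in\Z}$ is fractionally integrated with memory parameter $d\in(-0.5,1.5)$
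when its increments are stationary and their spectral density behaves like $c_0|\lambda|^{2-2d}$
at the origin. To estimate $d$ from $(X_1,\ldots,X_N)$, Surgailis {\it et al.} (2008) introduced
the Increment Ratio (IR) statistic. For an integer scale $\ell<N/3$ it is
\begin{equation}\label{IR}
IR_N(\ell):=\frac1{N-3\ell}\sum_{k=0}^{N-3\ell-1}\psi\big(Y_\ell(k),Y_\ell(k+\ell)\big),
\qquad \psi(x,y):=\frac{|x+y|}{|x|+|y|},
\end{equation}
where $Y_\ell(k):=V_\ell^{-1/2}\sum_{t=k+1}^{k+\ell}(X_{t+\ell}-X_t)$. The constant $V_\ell$
makes $Y_\ell(k)$ have variance one, and it cancels in \eqref{IR}.

Surgailis {\it et al.} (2008) proved a CLT for $IR_N(\ell)$ when $X$ is Gaussian. Bardet and Dola
(2012) combined the scales $m,2m,\ldots,pm$ by generalized least squares and selected $m$ from the
data, which gives the estimator $\dM$. They stated a CLT for it when $d<0.5$. The main result of
Bardet and Dola (2016), their Theorem~2, extends this to $0.5\le d<1.25$; their Theorem~1 is the
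version with a deterministic $m$.

The only proof we know is spread over these three articles. It derives pointwise covariance
bounds from a condition on the derivative of the spectral density, with a separate discussion of
$d=0.5$. Normality comes from truncated Hermite expansions and cumulants. The bias comes from
expansions of trigonometric integrals in five regimes. The non-vanishing of the bias constants and
the invertibility of the limit covariance rest on numerical evidence. We replace all this by three
observations.
\begin{enumerate}
\item The spectral density of $Y_\ell$ is at most $C\ell S_d(\ell\lambda)$ for one fixed density
$S_d$, and $d<1.25$ means that $S_d\in L^q$ for some $q>2$. H\"older's inequality and the
Gaussian Poincar\'e inequality then give a normal approximation with a rate, jointly over
arbitrary scales.
\item The function $|x|^\beta S_d(x)$ is a multiple of $S_{d-\beta/2}(x)$. The bias and its sign
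follow by dominated convergence.
\item The selected scale is within a bounded factor of a deterministic one, and statistics at
distant scales are asymptotically independent. The selection therefore does not affect the limit
law.
\end{enumerate}

We prove Theorem~1 of Bardet and Dola (2016) under weaker assumptions than theirs. We do not prove
their Theorem~2 literally, because it is false: the selection rule can stay forever at a bounded
scale. We prove it for the same estimator and all their values of $d$ and $\beta$, adding the
conditions (C1) and (C2) of Section~\ref{Adapt}. The logarithmic factor in their rate must also be
corrected in one boundary case.

The Gaussian tools are known. The covariance bound in Lemma~\ref{gauss} is a form of the
inequalities of Gebelein (1941) and Arcones (1994). The normal approximation is the second order
Poincar\'e argument of Chatterjee (2009), applied to subordinated Gaussian processes by Nourdin
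{\it et al.} (2009), and written here with characteristic functions as in Tikhomirov (1980).
Nourdin {\it et al.} (2019) already combined Gebelein's inequality with Stein's method to get
rates for such sums. The formula for the mean of $IR_N(\ell)$ is due to Surgailis {\it et al.}
(2008). Locating the selected scale by comparing bias and noise is the idea of Bardet and Dola
(2012).

Section~\ref{MIR} treats deterministic scales and Section~\ref{Adapt} the data-driven scale.
Section~\ref{Counter} states the counterexamples, Section~\ref{Concl} concludes, and the proofs
are in Section~\ref{Proofs}.

\section{The MIR statistic at deterministic scales}\label{MIR}
Throughout, $p\ge3$ is a fixed integer, $-0.5<d<1.25$ and $0<\beta\le\min(2,1+2d)$. For $d\ge0.5$
the last condition is simply $0<\beta\le2$.

\medskip\noindent
{\bf Assumption $IG'(d,\beta)$:} {\em The increments $U_t=X_t-X_{t-1}$ form a centered stationary
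Gaussian process with $\Cov(U_0,U_h)=\int_{-\pi}^{\pi}\cos(h\lambda)f(\lambda)\,d\lambda$, where
for some $c_0>0$, $c_1\in\R$ and $\epsilon>0$,}
\[
f(\lambda)=|\lambda|^{2-2d}\big(c_0+c_1|\lambda|^\beta+O(|\lambda|^{\beta+\epsilon})\big),
\qquad 0<|\lambda|<\pi .
\]

\begin{rem}
Assumption $IG(d,\beta)$ of Bardet and Dola (2016), in which centering is implicit, implies
$IG'(d,\beta)$. For $d\ge0.5$ it is $IG'(d,\beta)$ together with
$|f'(\lambda)|\le C|\lambda|^{1-2d}$. For $d<0.5$, multiply the spectral density of $X$ by
$4\sin^2(\lambda/2)$.
\end{rem}

For $-0.5<d<1.5$, let $S_d$ be the probability density on $\R$ proportional to
$\sin^4(x/2)\,|x|^{-2-2d}$. Let $\Lambda(r)$ be the mean of $\psi$ at two jointly Gaussian
standard variables with correlation $r$, and put
\[
\rho(d):=\int_\R\cos(x)S_d(x)\,dx,\qquad \Lambda_0(d):=\Lambda(\rho(d)),\qquad
\rho_\ell:=\Cov\big(Y_\ell(0),Y_\ell(\ell)\big).
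\]
Thus $\E\,IR_N(\ell)=\Lambda(\rho_\ell)$. The usual closed forms are recovered in \eqref{Lambda}
and \eqref{rho}. Let $Z^{(1)},\ldots,Z^{(p)}$ be the jointly stationary centered Gaussian
processes with
\begin{equation}\label{Z}
\Cov\big(Z^{(i)}(0),Z^{(j)}(\tau)\big)
=\int_\R\cos\big((\tau+j-i)x\big)\sqrt{ij\,S_d(ix)S_d(jx)}\,dx ,
\end{equation}
and let $\Gamma_p(d)$ be the $p\times p$ matrix with entries
\[
\sigma_{i,j}(d):=\int_\R\Cov\Big(\psi\big(Z^{(i)}(0),Z^{(i)}(i)\big),
\psi\big(Z^{(j)}(\tau),Z^{(j)}(\tau+j)\big)\Big)d\tau .
\]

\begin{rem}
Let $B_H$ be a fractional Brownian motion. Up to a factor that cancels in $\psi$, $Z^{(j)}(\tau)$
is $B_{d+0.5}(\tau+2j)-2B_{d+0.5}(\tau+j)+B_{d+0.5}(\tau)$ if $d<0.5$, and
$\int_0^j(B_{d-0.5}(\tau+s+j)-B_{d-0.5}(\tau+s))\,ds$ if $d>0.5$. Bardet and Dola (2016) print $1$
as the upper limit of this integral, and the corresponding covariance at $d=0.5$. It should be
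$j$, since the blocks in $IR_N(jm)$ have length $jm$.
\end{rem}

\begin{prop}\label{MCLT}
The matrix $\Gamma_p(d)$ is positive definite and continuous in $d\in(-0.5,1.25)$. Under
$IG'(d,\beta)$, if $m\to\infty$ and $N/m\to\infty$, then
\[
\sqrt{N/m}\,\big(IR_N(jm)-\E\,IR_N(jm)\big)_{1\le j\le p}\toL\mathcal N\big(0,\Gamma_p(d)\big),
\]
and the covariance matrices converge as well.
\end{prop}

To describe the bias, set
\[
b:=\frac{c_1}{c_0}+\frac16\,\one_{\{\beta=2\}},\qquad
\varepsilon(\ell):=\begin{cases}\ell^{-\beta}&\text{if }\beta<1+2d,\\
\ell^{-\beta}\log\ell&\text{if }\beta=1+2d.\end{cases}
\]

\begin{property}\label{bias}
The function $\Lambda_0$ is smooth with $\Lambda_0'>0$ on $(-0.5,1.5)$. Under $IG'(d,\beta)$,
there is $K=K(d,\beta)<0$ such that
$\E\,IR_N(\ell)=\Lambda_0(d)+(Kb+o(1))\,\varepsilon(\ell)$ as $\ell\to\infty$.
\end{property}

With $J_p:=(1,\ldots,1)^\intercal$, define $\widehat d_N(\ell):=\Lambda_0^{-1}(IR_N(\ell))$,
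$\widehat\Sigma_N(m):=\Lambda_0'(\widehat d_N(m))^{-2}\,\Gamma_p(\widehat d_N(m))$ and
\begin{equation}\label{Q}
Q_N(m):=\min_{x\in\R}\ \big(\widehat d_N(jm)-x\big)_{1\le j\le p}^\intercal\,
\widehat\Sigma_N(m)^{-1}\big(\widehat d_N(jm)-x\big)_{1\le j\le p}.
\end{equation}
The minimum is attained at the generalized least squares estimator
\[
\widetilde d_N(m):=\big(J_p^\intercal\widehat\Sigma_N(m)^{-1}J_p\big)^{-1}
J_p^\intercal\widehat\Sigma_N(m)^{-1}\big(\widehat d_N(jm)\big)_{1\le j\le p}.
\]
These formulas require that all the $\widehat d_N(jm)$ exist and that $\widehat d_N(m)<1.25$.
Otherwise we set $Q_N(m)=+\infty$ and give the undefined estimators any fixed value. Finally, let
$\sigma_p^2(d):=\Lambda_0'(d)^{-2}(J_p^\intercal\Gamma_p(d)^{-1}J_p)^{-1}$.

\begin{thm}\label{fixed}
Assume $IG'(d,\beta)$. Let $m\to\infty$, $N/m\to\infty$ and $\sqrt{N/m}\,\varepsilon(m)\to0$; for
instance, $m\sim CN^\alpha$ with $(1+2\beta)^{-1}<\alpha<1$. Then
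\[
\sqrt{\frac Nm}\big(\widehat d_N(jm)-d\big)_{1\le j\le p}
\toL\mathcal N\big(0,\Lambda_0'(d)^{-2}\Gamma_p(d)\big),\qquad
\sqrt{\frac Nm}\big(\widetilde d_N(m)-d\big)\toL\mathcal N\big(0,\sigma_p^2(d)\big).
\]
\end{thm}

\section{The data-driven estimator}\label{Adapt}
Bardet and Dola minimize $Q_N([N^\alpha])$ over $\alpha=k/\log N$, for the integers
$2\le k\le\log[N/p]$. From the minimizer $\widehat\alpha_N=\widehat k_N/\log N$ they form
\[
\widetilde\alpha_N:=\widehat\alpha_N+\frac{6\,\widehat\alpha_N}{(p-2)(1-\widehat\alpha_N)}\,
\frac{\log\log N}{\log N},\qquad \dM:=\widetilde d_N\big([N^{\widetilde\alpha_N}]\big).
\]
In terms of $k$, the scales of the grid are $m_k:=[e^k]$, and
\[
N^{\widetilde\alpha_N}=\mu_N(\widehat k_N),\qquad
\mu_N(k):=e^k(\log N)^{\frac{6k}{(p-2)(\log N-k)}} .
\]
The estimator can be computed from the sample only if $3p[\mu_N(\widehat k_N)]<N$. We therefore
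let $\mathcal K_N$ be the set of grid indices $k$ with $3p[\mu_N(k)]<N$, and take for
$\widehat k_N$ the smallest minimizer of $Q_N(m_k)$ on $\mathcal K_N$. This convention leaves the
original estimator unchanged whenever that estimator is defined.

The rule looks for a scale at which the $p$ estimates agree. Such agreement indicates a small bias
only if it does not happen by accident, which leads to two conditions.
\begin{itemize}
\item[\bf(C1)] $b\ne0$.
\item[\bf(C2)] For each $k\ge2$, the numbers $\rho_{m_k},\rho_{2m_k},\ldots,\rho_{pm_k}$ are not
all equal, and $\rho_{m_k}$ is not an endpoint of the interval $\rho\big((-0.5,1.25)\big)$.
\end{itemize}

\begin{rem}\label{remC}
Condition (C1) is used tacitly by Bardet and Dola (2016), whose Property~2.1 asserts that the bias
constant is not zero. Under (C1), Property~\ref{bias} shows that (C2) holds for all large $k$, so
it concerns finitely many scales. For the Gaussian random walk, $b=1/6$ and
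$\rho_\ell=(\ell^2-1)/(4\ell^2+2)$, so both conditions hold.
\end{rem}

Let $m_N^*:=N^{1/(1+2\beta)}$ if $\beta<1+2d$, and $m_N^*:=(N\log^2N)^{1/(1+2\beta)}$ if
$\beta=1+2d$. At this scale the bias and the standard deviation have the same order. Put
$k^*:=[\log m_N^*]$.

\begin{prop}\label{select}
Under $IG'(d,\beta)$, {\rm(C1)} and {\rm(C2)}, we have $\widehat k_N-k^*=O_P(1)$. In particular
$\widehat\alpha_N\toP(1+2\beta)^{-1}$.
\end{prop}

\begin{thm}\label{main}
Under $IG'(d,\beta)$, {\rm(C1)} and {\rm(C2)},
\begin{equation}\label{CLT}
\sqrt{\frac N{N^{\widetilde\alpha_N}}}\,\big(\dM-d\big)\toL\mathcal N\big(0,\sigma_p^2(d)\big).
\end{equation}
Furthermore, with $a^*:=\frac3{2(p-2)\beta}+\frac1{1+2\beta}\one_{\{\beta=1+2d\}}$,
\begin{equation}\label{rate}
\frac{N^{\beta/(1+2\beta)}}{(\log N)^a}\,\big|\dM-d\big|\toP
\begin{cases}0&\text{if }a>a^*,\\ \infty&\text{if }a<a^*.\end{cases}
\end{equation}
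\end{thm}

For $d\ge0.5$, Bardet and Dola (2016) state the convergence to $0$ for all
$a>\frac{2(1+3\beta)}{(p-2)\beta}$. Our threshold $a^*$ is smaller than theirs, except when
$d=0.5$, $\beta=2$ and $p\ge34$. In that case \eqref{rate} shows that theirs is too small.

\section{Two counterexamples}\label{Counter}
The next result shows that neither condition can be removed from Theorem~\ref{main}, even within
the original class $IG(d,\beta)$. It is not used in the proofs of the theorems.

\begin{prop}\label{counter}
\begin{enumerate}
\item There is a process satisfying $IG(1,2)$ and {\rm(C1)} for which $\dM\toP0$, although $d=1$.
\item There is a process satisfying $IG(1,0.5)$ and {\rm(C2)} for which \eqref{CLT} fails and the
left side of \eqref{rate} does not tend to $0$ in probability for any $a$.
\end{enumerate}
\end{prop}

\section{Conclusion}\label{Concl}
The limit theory of the MIR estimator follows from the integrability of the single function $S_d$,
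and the value $d=0.5$ needs no separate CLT. The tests and confidence intervals built on
\eqref{CLT} should be read under (C1) and (C2). Condition (C2) serves only to exclude finitely
many fixed scales. If the grid is restricted to $k\ge\log\log N$, the same proof gives
Theorem~\ref{main} under $IG'(d,\beta)$ and (C1) alone.

\section{Proofs}\label{Proofs}
The letters $c,C$ denote positive constants that do not depend on $N$ or on the scales. For
matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{HS}$ the Hilbert--Schmidt norm and
$\preceq$ the positive semidefinite order. Let $G,G'$ be independent standard Gaussian vectors in
a Euclidean space, and $G_u:=uG+\sqrt{1-u^2}\,G'$. Besides the Hermite (Wiener chaos) expansion,
we use two classical facts, the interpolation formula and the Poincar\'e inequality (see
Chatterjee, 2009, Section~1): for smooth $g,h$ with bounded gradients,
\begin{equation}\label{classic}
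\Cov\big(h(G),g(G)\big)=\int_0^1\E\langle\nabla h(G),\nabla g(G_u)\rangle\,du,
\qquad \Var g(G)\le\E|\nabla g(G)|^2 .
\end{equation}

We begin with two lemmas. Fix $r_0<1$. A {\em pair} is a vector
$z=(\langle y,G\rangle,\langle y',G\rangle)$, where $y,y'$ are unit vectors with
$|\langle y,y'\rangle|\le r_0$. Put $P_z:=yy^\intercal+y'(y')^\intercal$. Then $\tr(P_zP_{z'})$ is
the sum of the squares of the four covariances between a coordinate of $z$ and a coordinate of
$z'$.

\begin{lemma}\label{gauss}
\begin{enumerate}
\item If $z,z'$ are pairs and $\phi$ is bounded and measurable with $\phi(-x)=\phi(x)$, then
\[
|\Cov(\phi(z),\phi(z'))|\le C(r_0)\,\tr(P_zP_{z'})\,\|\phi(z)\|_2\,\|\phi(z')\|_2 .
\]
\item Let $F=\sum_ka_k(\psi(z_k)-\E\psi(z_k))$ be a finite sum over pairs. If
$\sum_k|a_k|P_{z_k}\preceq M$ and $\|M\|_{HS}\le B$, then
\[
\big|\E e^{\ii tF}-e^{-t^2\Var(F)/2}\big|\le C(r_0,B)\,(1+t^2)\,\|M\|^{1/9},\qquad t\in\R .
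\]
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $\Pi,\Pi'$ be the orthogonal projections on the planes that define $z,z'$. The $n$th
Hermite components of $\phi(z)$ and $\phi(z')$ correspond isometrically to tensors $h_n,h_n'$ in
the ranges of $\Pi^{\otimes n}$ and $(\Pi')^{\otimes n}$. They vanish for $n=1$ because $\phi$ is
even. The covariance is thus $\sum_{n\ge2}\langle h_n,(\Pi\Pi')^{\otimes n}h_n'\rangle$, whose
modulus is at most $\|\Pi\Pi'\|^2\|\phi(z)\|_2\|\phi(z')\|_2$. Conclude with
$\|\Pi\Pi'\|^2\le\tr(\Pi\Pi')$, $(1-r_0)\Pi\preceq P_z$ and $(1-r_0)\Pi'\preceq P_{z'}$.

\smallskip
2. Let $\chi$ be a smooth even probability density supported in the unit disc, and
$\psi_\delta:=\psi*\delta^{-2}\chi(\cdot/\delta)$. Then $\psi_\delta$ is even and
$\|\nabla^2\psi_\delta\|\le C\delta^{-2}$. Since $\psi$ is homogeneous of degree $0$ and Lipschitz
on the unit circle, $|\psi-\psi_\delta|(x)\le\min(1,C\delta/|x|)$. Hence
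$\E(\psi-\psi_\delta)^2(z_k)\le C\delta\,\E|z_k|^{-1}\le C\delta$. Let $g(G)$ be defined like $F$,
with $\psi_\delta$ in place of $\psi$. Part~1 and the chain rule give
\begin{equation}\label{smooth}
\|F-g(G)\|_2^2\le C\delta\tr(M^2)\le C\delta,\qquad
-C\delta^{-2}M\preceq\nabla^2g\preceq C\delta^{-2}M .
\end{equation}
If $-M\preceq H\preceq M$, then $\|H\|\le\|M\|$ and
$\|M\|_{HS}^2-\|H\|_{HS}^2=\tr((M-H)(M+H))\ge0$. So $\|\nabla^2g\|\le C\delta^{-2}\|M\|$ and
$\|\nabla^2g\|_{HS}\le C\delta^{-2}$ everywhere. As $\nabla g$ is odd, $\nabla g(G)$ is centered,
and the Poincar\'e inequality for its coordinates gives $\E|\nabla g(G)|^2\le C\delta^{-4}$.

Let $T:=\int_0^1\langle\nabla g(G),\nabla g(G_u)\rangle\,du$. By \eqref{classic},
$\E T=\Var g(G)=:v$. The gradient of the integrand with respect to $(G,G')$ has norm at most
$C\delta^{-2}\|M\|\,(|\nabla g(G)|+|\nabla g(G_u)|)$. The Poincar\'e inequality therefore gives
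$\|T-v\|_2\le C\delta^{-4}\|M\|$.

Let $\varphi(t):=\E e^{\ii tg(G)}$. Taking $h=e^{\ii tg}$ in \eqref{classic} yields
$\varphi'(t)=-t\,\E[Te^{\ii tg(G)}]$, so $|\varphi'(t)+tv\varphi(t)|\le|t|\,\|T-v\|_2$. Integrating
the derivative of $e^{vt^2/2}\varphi(t)$, we get $|\varphi(t)-e^{-vt^2/2}|\le t^2\|T-v\|_2$.
Replacing $g(G)$ by $F$ changes each of $\varphi(t)$ and $e^{-vt^2/2}$ by at most
$|t|\,\|F-g(G)\|_2$. By \eqref{smooth}, the total error is at most
$C(|t|\delta^{1/2}+t^2\delta^{-4}\|M\|)$. Take $\delta=\|M\|^{2/9}$.
\end{proof}

To apply this lemma we need the spectral density of $Y_\ell$. Define
\[
w(\lambda):=\frac{|\lambda|^{2+2d}f(\lambda)}{16\,c_0\sin^4(\lambda/2)}\,\one_{\{|\lambda|<\pi\}} .
\]
This function is bounded. Since $\lambda^4/(16\sin^4(\lambda/2))=1+\lambda^2/6+O(\lambda^4)$, it
satisfies $w(\lambda)=1+(b+o(1))|\lambda|^\beta$ as $\lambda\to0$. Now
$V_\ell^{1/2}Y_\ell(k)=\sum_{s,t=1}^\ell U_{k+s+t}$ has the transfer function
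$e^{\ii(k+\ell+1)\lambda}\sin^2(\ell\lambda/2)/\sin^2(\lambda/2)$. Hence $Y_\ell$ has the spectral
density
\begin{equation}\label{fl}
f_\ell(\lambda)=\frac{\ell\,S_d(\ell\lambda)\,w(\lambda)}{v_\ell},\qquad
v_\ell:=\int_\R S_d(x)\,w(x/\ell)\,dx,
\end{equation}
and
\begin{equation}\label{cross}
\Cov\big(Y_\ell(0),Y_{\ell'}(k)\big)=\int_{-\pi}^\pi\cos\big((k+\ell'-\ell)\lambda\big)
\sqrt{f_\ell(\lambda)f_{\ell'}(\lambda)}\,d\lambda .
\end{equation}
By dominated convergence, $v_\ell\to1$ and $\rho_\ell\to\rho(d)\in(-1,1)$. Also $v_\ell>0$ and
$|\rho_\ell|<1$ for every $\ell$. Consequently $f_\ell(\lambda)\le C\ell S_d(\ell\lambda)$ for all
$\ell\ge1$, and $r_0:=\sup_\ell|\rho_\ell|<1$.

\begin{lemma}\label{scales}
Let $W_N(\ell):=\sqrt{N/\ell}\,(IR_N(\ell)-\E\,IR_N(\ell))$. There is $\theta>0$ such that, for
all scales in $[1,N/6]$:
\begin{enumerate}
\item $|\Cov(W_N(\ell),W_N(\ell'))|\le C(\ell/\ell')^\theta$ if $\ell\le\ell'$. In particular
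$\Var IR_N(\ell)\le C\ell/N$.
\item If $F=\sum_{j=1}^nu_jW_N(\ell_j)$ with $n$ fixed and the $u_j$ bounded, then
\[
\big|\E e^{\ii tF}-e^{-t^2\Var(F)/2}\big|\le C(1+t^2)\big(\max_j\ell_j/N\big)^{\theta/9}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since $S_d(x)\le C\min(|x|^{2-2d},|x|^{-2-2d})$ and $d<1.25$, we have $S_d\in L^1\cap L^q$ for
some finite $q>2$. Thus $\|f_\ell\|_r\le C\ell^{1-1/r}$ for $1\le r\le q$. Put $\theta:=1/2-1/q$
and $q':=q/(q-1)$.

Write the finitely many variables involved as $Y_\ell(k)=\langle y_{\ell,k},G\rangle$, and set
\[
M_\ell:=(N\ell)^{-1/2}\sum_{k=0}^{N-1}y_{\ell,k}\,y_{\ell,k}^\intercal .
\]
Then $W_N(\ell)$ is a sum as in Lemma~\ref{gauss}, with $\sum_k|a_k|P_{z_k}\preceq4M_\ell$. By
\eqref{cross}, Parseval's identity and H\"older's inequality,
\[
\tr(M_\ell M_{\ell'})\le\frac1{\sqrt{\ell\ell'}}\sum_{k\in\Z}\Cov\big(Y_\ell(0),Y_{\ell'}(k)\big)^2
\le\frac{2\pi}{\sqrt{\ell\ell'}}\,\|f_\ell\|_q\,\|f_{\ell'}\|_{q'}\le C(\ell/\ell')^\theta .
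\]
This proves part~1, and also $\|M_\ell\|_{HS}\le C$. Next, for a unit vector
$(x_0,\ldots,x_{N-1})$, the function $A(\lambda):=|\sum_kx_ke^{\ii k\lambda}|^2$ is at most $N$ and
has integral $2\pi$ on $[-\pi,\pi]$. So $\|A\|_{q'}\le CN^{1/q}$, and
\[
\|M_\ell\|=\frac1{\sqrt{N\ell}}\,\sup_{|x|=1}\int_{-\pi}^{\pi}Af_\ell
\le\frac{C\,N^{1/q}\ell^{1-1/q}}{\sqrt{N\ell}}=C(\ell/N)^\theta .
\]
Part~2 follows from Lemma~\ref{gauss} with $M=4\sum_j|u_j|M_{\ell_j}$.
\end{proof}

\begin{proof}[Proof of Property \ref{bias}]
Since $|x|+|y|=\max(|x+y|,|x-y|)$, the value of $\psi$ at a pair with correlation $r$ is
\begin{equation}\label{AB}
\min\big(1,\,t\,|A/B|\big),\qquad t:=\sqrt{(1+r)/(1-r)},
\end{equation}
where $A$ and $B$ are the standardized sum and difference of the pair. They are independent, so
$A/B$ is a Cauchy variable, and
\begin{equation}\label{Lambda}
\Lambda(r)=\frac2\pi\arctan t+\frac t\pi\log(1+t^{-2}),\qquad
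\frac{d\Lambda}{dt}=\frac1\pi\log(1+t^{-2})>0 .
\end{equation}
Put $e_n(x):=1-\cos nx$. Then $8\sin^4(x/2)=4e_1-e_2$ and $16\sin^4(x/2)(2+\cos x)=9e_1-e_3$. For
$|d|<0.5$, the integral $\int e_n(x)|x|^{-2-2d}dx$ is proportional to $n^{1+2d}$. Therefore
\begin{equation}\label{rho}
\rho(d)=\frac{9-9^{d+0.5}}{2(4-4^{d+0.5})}-2
=-\frac78+\frac98\;\frac{\int_1^{9/4}y^{d-1.5}\,dy}{\int_{1/4}^1y^{d-1.5}\,dy},
\end{equation}
and by analyticity the last expression is valid on $(-0.5,1.5)$. Its numerator has a positive
derivative in $d$ and its denominator a negative one. So $\rho'>0$, $\Lambda_0'>0$, and
$\rho(d)>\lim_{d'\downarrow-0.5}\rho(d')=-2/3$.

The function $H(\lambda):=(w(\lambda)-1)/|\lambda|^\beta$ is bounded on $\R\setminus\{0\}$ and
tends to $b$ at $0$. By \eqref{fl} and the definition of $\rho(d)$,
\[
v_\ell\,\ell^\beta\big(\rho_\ell-\rho(d)\big)
=\int_\R\big(\cos x-\rho(d)\big)\,|x|^\beta S_d(x)\,H(x/\ell)\,dx .
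\]
If $\beta<1+2d$, then $|x|^\beta S_d=c\,S_{d-\beta/2}$. The integral tends to
$cb\,(\rho(d-\beta/2)-\rho(d))$, and the last factor is negative.

If $\beta=1+2d$, the integrand is $c\,R(x)H(x/\ell)/|x|$, where
$R(x):=\sin^4(x/2)(\cos x-\rho(d))$ is periodic with mean
$\overline R=-\frac38(\rho(d)+\frac23)<0$. The regions $|x|<1$ and $|x|>\ell$ contribute $O(1)$,
the second because $|H(\lambda)|\le C|\lambda|^{-\beta}$. Elsewhere, replacing $H$ by $b$ costs at
most $C\int_{1/\ell}^1|H(\lambda)-b|\,d\lambda/\lambda=o(\log\ell)$. The integral is thus
$(2cb\overline R+o(1))\log\ell$.

In both cases we conclude with $\E\,IR_N(\ell)=\Lambda(\rho_\ell)$ and $\Lambda'>0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{MCLT}]
By Lemma~\ref{scales} and the Cram\'er--Wold device, the CLT follows from the convergence of the
covariances.

\smallskip\noindent{\bf Step 1: the covariances.}
Fix $i,j$. Let $r(\tau)$ be the covariance \eqref{Z}, and $g(x)$ the square root in it. By
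\eqref{cross},
\[
r_m(\tau):=\Cov\big(Y_{im}(0),Y_{jm}([m\tau])\big)
=\int_\R\cos\Big(\Big(\frac{[m\tau]}m+j-i\Big)x\Big)g_m(x)\,dx,\qquad
g_m(x):=\frac{g(x)\,w(x/m)}{\sqrt{v_{im}v_{jm}}} .
\]
By dominated convergence, $g_m\to g$ in $L^1$ and in $L^2$. So $r_m\to r$ pointwise. Parseval's
identity, for series and for integrals, gives
$\int r_m^2=2\pi\int g_m^2\to2\pi\int g^2=\int r^2$. By Scheff\'e's lemma, $r_m^2\to r^2$ in $L^1$.

Write $\eta_\ell(k):=\psi(Y_\ell(k),Y_\ell(k+\ell))$. Counting the terms with a given lag,
\[
\frac Nm\Cov\big(IR_N(im),IR_N(jm)\big)
=\int_\R\omega_N(\tau)\Cov\big(\eta_{im}(0),\eta_{jm}([m\tau])\big)\,d\tau,
\]
where the weights $\omega_N$ are uniformly bounded and tend to $1$ pointwise. Since $\psi$ is
bounded and continuous off the origin, the integrand converges pointwise to that of
$\sigma_{i,j}(d)$. By Lemma~\ref{gauss}, it is dominated by
\[
C\big(r_m^2(\tau)+r_m^2(\tau+j)+r_m^2(\tau-i)+r_m^2(\tau+j-i)\big),
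\]
which converges in $L^1$. Hence the integral tends to $\sigma_{i,j}(d)$. The function $g$ depends
continuously on $d$ in $L^1$ and $L^2$, so the same argument along a sequence $d_n\to d$ shows that
$\sigma_{i,j}$ is continuous.

\smallskip\noindent{\bf Step 2: positive definiteness} (assumed in the earlier articles).
The variable \eqref{AB} is even in $A$ and independent of $A^2+B^2$. It is a non-constant
non-decreasing function of the centered variable $(A^2-B^2)/(A^2+B^2)$. Its projection on the
second chaos is therefore $c(A^2-B^2)$ with $c>0$. For the pair
$(Z^{(j)}(\tau),Z^{(j)}(\tau+j))$, the processes $A_j(\tau)$ and $B_j(\tau)$ have the spectral
densities
\[
h_j^\pm(x)=jS_d(jx)\,\frac{1\pm\cos jx}{1\pm\rho(d)} .
\]
By \eqref{Z} they are all filters of one white noise, so the squared modulus of a cross-spectral
density is the product of the two spectral densities. Now $u^\intercal\Gamma_p(d)u$ is the limit of
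$T^{-1}\Var\int_0^T\sum_ju_j\psi(Z^{(j)}(\tau),Z^{(j)}(\tau+j))\,d\tau$ as $T\to\infty$, and
projecting on the second chaos can only decrease it. For centered Gaussian variables, the
covariance of the squares is twice the squared covariance. Parseval's identity then gives
\[
u^\intercal\Gamma_p(d)u\ \ge\ c\int_\R\Big(\sum_ju_j(h_j^+-h_j^-)\Big)^2dx
=c'\int_\R\Big(\sum_j\frac{u_j}{j^{1+2d}}\sin^4\Big(\frac{jx}2\Big)
\big(\cos jx-\rho(d)\big)\Big)^2\frac{dx}{|x|^{4+4d}}
\]
with $c'>0$. The trigonometric polynomials in the last sum have the distinct degrees $3j$, so the
integral is positive for $u\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}]
By Property~\ref{bias}, we may center at $\Lambda_0(d)$ in Proposition~\ref{MCLT}. The
Delta-method gives the first limit. By continuity,
$\widehat\Sigma_N(m)\toP\Lambda_0'(d)^{-2}\Gamma_p(d)$, so
\begin{equation}\label{linear}
\sqrt{\frac Nm}\big(\widetilde d_N(m)-d\big)
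=\frac{J_p^\intercal\Gamma_p(d)^{-1}\big(\sqrt j\,W_N(jm)\big)_{1\le j\le p}}
{\Lambda_0'(d)\,J_p^\intercal\Gamma_p(d)^{-1}J_p}+o_P(1).
\end{equation}
This gives the second limit.
\end{proof}

\begin{proof}[Proof of Proposition \ref{select}]
Put $s_k:=\sqrt{e^k/N}$, $s:=s_{k^*}$ and $D_k:=IR_N(m_k)-IR_N(2m_k)$. By the choice of $k^*$,
$\varepsilon(m_{k^*})\asymp s$. For fixed $\alpha<1$ and large $N$, the set $\mathcal K_N$ contains
all integers $2\le k\le\alpha\log N$. If $k\in\mathcal K_N$ and $k\ge\frac12\log N$, then
$N>\mu_N(k)\ge e^k(\log N)^{6/(p-2)}$. Hence $\max_{\mathcal K_N}s_k\to0$ and, the sums being
geometric,
\begin{equation}\label{geom}
\sum_{k\in\mathcal K_N}s_k^\nu\longrightarrow0\qquad\text{for every }\nu>0 .
\end{equation}

\noindent{\bf Step 1: reduction to $D_k$.}
Let $I\subset(-0.5,1.25)$ be a compact interval with $d$ in its interior. By Property~\ref{bias}
and (C1), there is $k_0$ such that for $k\ge k_0$ we have $|\E D_k|\ge c\,\varepsilon(m_k)$, and
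the means $\E\,IR_N(jm_k)$ lie in a fixed compact subset of the interior of $\Lambda_0(I)$. By
Chebyshev's inequality and \eqref{geom}, with probability tending to one,
$\widehat d_N(jm_k)\in I$ for all $j\le p$ and all $k\ge k_0$ in $\mathcal K_N$. On this event the
eigenvalues of $\widehat\Sigma_N(m_k)$ lie in $[c,C]$, and \eqref{Q} gives, for these $k$,
\[
c\,|D_k|\le Q_N(m_k)^{1/2}\le C\max_{j\le p}|IR_N(jm_k)-\Lambda_0(d)| .
\]
In particular $Q_N(m_{\widehat k_N})\le Q_N(m_{k^*})=O_P(s^2)$.

For fixed $k<k_0$ we have $IR_N(jm_k)\toP\Lambda(\rho_{jm_k})$. If $\rho_{m_k}$ is outside the
closure of $\rho((-0.5,1.25))$, then $\PP(Q_N(m_k)=\infty)\to1$. Otherwise (C2) places it in the
interior, so $\widehat\Sigma_N(m_k)$ converges in probability. The $p$ limits
$\Lambda(\rho_{jm_k})$ are not all equal and $\Lambda_0$ is uniformly continuous, so $Q_N(m_k)$
stays away from $0$ in probability. Thus $\PP(\widehat k_N<k_0)\to0$, and
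$D_{\widehat k_N}=O_P(s)$. It now suffices to show that, for each $A>0$,
\begin{equation}\label{goal}
\lim_{L\to\infty}\limsup_{N\to\infty}
\sum_{k\in\mathcal K_N,\ k\ge k_0,\ |k-k^*|>L}\PP(|D_k|\le As)=0 .
\end{equation}

\noindent{\bf Step 2: small scales have too much bias.}
For $k_0\le k<k^*-L$ we have $|\E D_k|\ge c\,e^{\beta L/2}s$, which exceeds $2As$ when $L$ is
large. Chebyshev's inequality gives $\PP(|D_k|\le As)\le Cs_k^2/(As)^2=CA^{-2}e^{k-k^*}$. These
terms sum to at most $CA^{-2}e^{-L}$.

\smallskip\noindent{\bf Step 3: large scales have too much noise.}
Let $k>k^*$ in $\mathcal K_N$, and let $\varphi$ be the characteristic function of $D_k/s_k$.
Proposition~\ref{MCLT} applies along any sequence of such $k$, so $\Var(D_k/s_k)\ge c$ uniformly
for large $N$. By Lemma~\ref{scales}, $|\varphi(t)|\le e^{-ct^2}+C(1+t^2)\kappa$ with
$\kappa:=s_k^{2\theta/9}\le1$. We use the smoothing argument of Esseen (1966) with a Gaussian
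kernel. If $\zeta$ is standard normal and $u>0$, then
\[
\PP(|D_k|\le us_k)\le e^{1/2}\,\E\exp\Big(-\frac{D_k^2}{2u^2s_k^2}\Big)
\le e^{1/2}\,\E|\varphi(\zeta/u)|\le C\big(u+\kappa+\kappa u^{-2}\big).
\]
Taking $u=As/s_k+\kappa^{1/3}$ gives $\PP(|D_k|\le As)\le C(Ae^{-(k-k^*)/2}+s_k^{2\theta/27})$. By
\eqref{geom}, the terms with $k>k^*+L$ sum to at most $CAe^{-L/2}+o(1)$. This proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Keep $s=\sqrt{e^{k^*}/N}$ and fix $L$. For $|i|\le L$, let $n_i:=[\mu_N(k^*+i)]$ and
\[
\xi_{N,i}:=s^{-1}\big(IR_N(jm_{k^*+i})-\Lambda_0(d)\big)_{1\le j\le p},\qquad
T_{N,i}:=\sqrt{N/n_i}\,\big(\widetilde d_N(n_i)-d\big).
\]
Since $k^*/\log N\to(1+2\beta)^{-1}$,
\begin{equation}\label{ratio}
n_i/e^{k^*}=(\log N)^{\frac3{(p-2)\beta}+o(1)}\longrightarrow\infty .
\end{equation}
So Theorem~\ref{fixed} and \eqref{linear} apply with $m=n_i$. The mean of $\xi_{N,i}$ is bounded,
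and its covariance matrix tends to $e^i\Gamma_p(d)$.

From any subsequence, extract one along which all the means and covariances of the $\xi_{N,i}$ and
of the $W_N(jn_i)$ converge. By Lemma~\ref{scales} and \eqref{linear}, $(\xi_{N,i},T_{N,i})_i$
then converges in law to a Gaussian family $(\xi_i,T_i)_i$, with
$T_i\sim\mathcal N(0,\sigma_p^2(d))$. By \eqref{ratio} and part~1 of that lemma, $(T_i)_i$ is
uncorrelated with $(\xi_i)_i$, hence independent of it. The Delta-method gives
\begin{equation}\label{Qlim}
s^{-2}Q_N(m_{k^*+i})=\mathcal Q(\xi_{N,i})+o_P(1),\qquad
\mathcal Q(\xi):=\min_x\,(\xi-xJ_p)^\intercal\Gamma_p(d)^{-1}(\xi-xJ_p).
\end{equation}

The variable $e^{-i}\mathcal Q(\xi_i)$ has a possibly non-central $\chi^2_{p-1}$ law, so
$\E e^{t\mathcal Q(\xi_i)}$ is finite exactly when $t<e^{-i}/2$. The $\mathcal Q(\xi_i)$ therefore
have distinct laws. A polynomial in a Gaussian vector vanishes with probability $0$ or $1$, so they
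are almost surely distinct. Let $\iota$ be the index of the smallest one, and let $\iota_N$ be the
smallest minimizer of $Q_N(m_{k^*+i})$ over $|i|\le L$. By the continuous mapping theorem,
$T_{N,\iota_N}\toL T_\iota$. Since $\iota$ is independent of $(T_i)_i$, the law of $T_\iota$ is
$\mathcal N(0,\sigma_p^2(d))$. This law does not depend on the subsequence, so the whole sequence
$T_{N,\iota_N}$ converges to it.

On the event $|\widehat k_N-k^*|\le L$ we have $\widehat k_N=k^*+\iota_N$, and the left side of
\eqref{CLT} is $(1+o(1))\,T_{N,\iota_N}$. Letting $L\to\infty$ and using Proposition~\ref{select}
proves \eqref{CLT}. Finally, Proposition~\ref{select} and \eqref{ratio} give
\[
\sqrt{N^{\widetilde\alpha_N}/N}=N^{-\beta/(1+2\beta)}(\log N)^{a^*+o_P(1)} .
\]
The limit in \eqref{CLT} has no atom at $0$, so both parts of \eqref{rate} follow.
\end{proof}

\begin{proof}[Proof of Proposition \ref{counter}]
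We start with two observations.

\smallskip\noindent{\bf The selection can freeze.}
Suppose that (C1) holds, that (C2) fails for exactly one $k$, and that
$\rho_{m_k}=\cdots=\rho_{pm_k}=\rho(d')$ with $d'\in(-0.5,1.25)$. Lemma~\ref{scales} gives
$Q_N(m_k)=O_P(1/N)$. Apply the proof of Proposition~\ref{select}, and \eqref{Qlim}, to the grid
without $k$. They show that the minimum of $s^{-2}Q_N$ over the other scales stays away from $0$ in
probability. As $Ns^2\to\infty$, we get $\PP(\widehat k_N=k)\to1$. Since $[\mu_N(k)]=m_k$ for large
$N$, it follows that $\dM\toP d'$. We then say that $f$ {\em freezes at $d'$}.

\smallskip\noindent{\bf A perturbation removes coincidences.}
Let $f$ be smooth, positive, even and $2\pi$-periodic, so that $IG(1,2)$ holds. Put
$\gamma(h):=\Cov(U_0,U_h)$. Both $V_\ell$ and $R_\ell:=\rho_\ell V_\ell$ are linear in $\gamma$.
The first involves only lags up to $2\ell-2$. The second involves only lags up to $3\ell-2$, the
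last one with coefficient $1$. For each $h>L$, add $\delta2^{-h}u_h$ to $\gamma(h)$, where
$\delta>0$ is small and the $u_h$ are independent and uniform on $[0,1]$. The new density is
smooth, positive and $C^1$-close to $f$. The $\rho_\ell$ with $3\ell-2\le L$ are unchanged. Every
other $\rho_\ell$ has a continuous law given $(u_h)_{h<3\ell-2}$. Almost surely, it therefore
differs from $\rho_1,\ldots,\rho_{\ell-1}$ and from the two endpoints in (C2). Also $b\ne0$ almost
surely, because $6bf(0)=f(0)+3f''(0)$ is a non-constant affine function of $u_{L+1}$. To
{\em perturb $f$ beyond $L$} means to fix such a realization.

\smallskip
1. Let $L=21p$. The Yule--Walker equations give a stationary Gaussian AR$(L)$ process whose
covariances at lags $0,\ldots,L$ are $2,-1,0,\ldots,0$. These are the covariances of the increments
of a white noise. Take this process as $U$ and perturb its density beyond $L$. For all $\ell\le7p$
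we have $\rho_\ell=-1/2=\rho(0)$, as if $X$ were a white noise. Condition (C2) fails only at
$m_2=7$, so $f$ freezes at $0$.

\smallskip
2. Let $\mathcal F$ be the set of positive, even, $2\pi$-periodic $C^1$ functions. It is open in a
Banach space, so Baire's theorem applies. Each $f\in\mathcal F$ satisfies $IG(1,0.5)$ with $c_1=0$.
For each $k$, the requirement in (C2) defines an open subset of $\mathcal F$, which is dense by
perturbation beyond $0$.

We claim that the densities which freeze at some $d'\ne1$ are dense too. Start from a smooth $f$
perturbed beyond $0$. Then $V_\ell\asymp\ell^3$ and $\rho_\ell=\frac14+O(\ell^{-2})$. Take $m=m_k$
large and $r:=\frac14+m^{-2}$. We add numbers $x_j$ to $\gamma$ at the lags $h_j:=3jm-[m/2]$,
$1\le j\le p$, so as to obtain
\[
R_{im}-rV_{im}=0,\qquad1\le i\le p .
\]
This linear system in $(x_j)$ is triangular, since $h_j>3im-2$ for $j>i$. Its constant terms are
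$O(m)$, its coefficients are $O(m^3)$, and its diagonal coefficients equal
$\binom{[m/2]+1}3\asymp m^3$. Hence $x_j=O(m^{-2})$, and $f$ changes by $O(1/m)$ in $C^1$ norm. For
$k'<k$, the numbers $\rho_{m_{k'}}$ and $\rho_{2m_{k'}}$ are unchanged, because $6e^{k-1}<h_1$. For
$m\le\ell\le pm$ we still have $\rho_\ell=\frac14+O(m^{-2})$. After a perturbation beyond $3pm$,
(C2) fails only at $k$, and the density freezes at $\rho^{-1}(r)\ne1$. This proves the claim.

Let $\mathcal O_n$ be the set of $f\in\mathcal F$ such that, for some $N\ge n$,
\[
\PP_f\big(|\dM-1|>1/\log N,\ \widetilde\alpha_N\le1/2\big)>1/2 .
\]
It is open, because the law of $(U_2,\ldots,U_N)$ is continuous in $f$ for the total variation
distance. It is dense by the claim. By Baire's theorem, some $f$ satisfies (C2) and belongs to
every $\mathcal O_n$. For this $f$, both conclusions fail as stated.
\end{proof}

\begin{thebibliography}{99}
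\bibitem{Arc} Arcones, M.A. (1994). Limit theorems for nonlinear functionals of a stationary
Gaussian sequence of vectors. {\it Ann. Probab.} 22, 2242--2274.
\bibitem{BD12} Bardet, J.-M. and Dola, B. (2012). Adaptive estimator of the memory parameter and
goodness-of-fit test using a multidimensional increment ratio statistic. {\it J. Multivariate
Anal.} 105, 222--240. arXiv:1010.0426.
\bibitem{BD16} Bardet, J.-M. and Dola, B. (2016). Semiparametric stationarity and fractional unit
roots tests based on data-driven multidimensional increment ratio statistics. arXiv:1601.05682.
\bibitem{Cha} Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e
inequalities. {\it Probab. Theory Related Fields} 143, 1--40. arXiv:0705.1224.
\bibitem{Ess} Esseen, C.-G. (1966). On the Kolmogorov--Rogozin inequality for the concentration
function. {\it Z. Wahrsch. Verw. Gebiete} 5, 210--216.
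\bibitem{Geb} Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und
Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. {\it Z. Angew. Math. Mech.} 21,
364--379.
\bibitem{NPR} Nourdin, I., Peccati, G. and Reinert, G. (2009). Second order Poincar\'e
inequalities and CLTs on Wiener space. {\it J. Funct. Anal.} 257, 593--609. arXiv:0811.4485.
\bibitem{NPY} Nourdin, I., Peccati, G. and Yang, X. (2019). Berry--Esseen bounds in the
Breuer--Major CLT and Gebelein's inequality. {\it Electron. Commun. Probab.} 24. arXiv:1812.08838.
\bibitem{STV} Surgailis, D., Teyssi\`ere, G. and Vai\v{c}iulis, M. (2008). The increment ratio
statistic. {\it J. Multivariate Anal.} 99, 510--541.
\bibitem{Tik} Tikhomirov, A.N. (1980). On the convergence rate in the central limit theorem for
weakly dependent random variables. {\it Theory Probab. Appl.} 25, 790--809.
\end{thebibliography}

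\end{document}
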